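# A semi-blind deblurring problem on which ADMM with isotropic total variation can fail for every large penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buccini, Donatelli and Ramlau proposed two versions of the alternating direction method of multipliers (ADMM) for semi-blind deblurring. They gave a large-penalty convergence theorem for the first, SeB-A, and left open the convergence of the second, CSeB-A, which is the one they implement. We show that the theorem cannot be extended to CSeB-A. On every periodic $n_1\times n_2$ grid with $3\mid n_1$ and $2\mid n_2$ we construct one problem, with positive data and isotropic total variation, with the following property. For every sufficiently large penalty there is a nonempty open set of starting points, depending on the penalty, from which the iterates stay near a strict local minimizer, do not converge, and have no stationary primal-dual cluster point.

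## 1. Introduction

### The problem at hand

In a semi-blind inverse problem, the equation $B(k,f)=g$ has to be solved for $f$ when only noisy versions $g_\delta$ and $k_\epsilon$ of $g$ and $k$ are known. Here $B(k,f)=k*f$ is periodic convolution on an $n_1\times n_2$ grid. Building on Bleyer and Ramlau [2], Buccini, Donatelli and Ramlau [1] minimize

$$
J(k,f)=F(k,f)+\alpha^{\rm TV}\|f\|_{TV}+\beta\|k\|_{TV},
$$

$$
F(k,f)=\|k*f-g_\delta\|^2+\gamma\|k-k_\epsilon\|^2+\alpha^{\rm E}\|f\|^2,
$$

over $\Omega_k\times\Omega_f$, where

$$
\Omega_k=\{k\ge0:\mathbf 1^Tk=1\},\qquad \Omega_f=\{f\ge0:\mathbf 1^Tf=\mathbf 1^Tg_\delta\}.
$$

The total variation is isotropic: $\|f\|_{TV}=\sum_{i,l}\|D_{il}f\|$, with $D_{il}f=(f_{i+1,l}-f_{il},\,f_{i,l+1}-f_{il})$.

Their algorithm SeB-A solves two TV denoising problems in each iteration. Its convergence theorem assumes no constraints, bounded iterates and a large penalty $\omega$. Their algorithm CSeB-A splits off the gradients, as in [3], and has closed-form steps, but its convergence is left open. We ask whether each problem has a penalty threshold above which bounded CSeB-A iterates approach the stationary points.

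### Earlier work

Nonconvex ADMM has been studied extensively; see, e.g., [4, 5, 6]. These analyses rely on smoothness and range conditions that CSeB-A does not satisfy. Li and Pong [5] give a divergent example based on a nonconvex feasibility problem. Xie, Yang and Li [7] prove local convergence for polyhedral terms under a second-order condition.

The closest work is that of Lin, Yang, Chen and Ma [8]. They prove that, for large fixed penalties, cluster points are stationary under an error bound called graph subtransversality. They show that Hölder versions of this bound do not suffice for a splitting that keeps a constraint in the first block. They also exhibit two-cycles for all large penalties, of a size that grows with the penalty. In their setting the constraint set and the nonsmooth term can be designed freely. In ours both are prescribed and convex, and only the data and the four weights can be chosen.

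We show that this freedom is enough to give a negative answer (Theorem 7). Our minimizer has a flat direction. At distance of order $1/\omega$ along it, a primal and a dual variable oscillate. The oscillation pushes the iterates away from the minimizer, and a weak quartic term pulls them back. The two effects balance for every large $\omega$.

We use the Douglas–Rachford form of ADMM [9]. Rotation in linearized primal-dual methods is described in [10]. Oscillations regulated by a slow variable are known in dynamical systems [11, 12], although we use no theorem from those papers.

Section 2 constructs the problem and Section 3 analyzes the algorithm. Section 4 treats some variants, and Section 5 concludes.

## 2. The discrete model

### 2.1 Formulation

Let $3\mid n_1$, $2\mid n_2$ and $R=n_1n_2/6$. A vector is *tiled* if it has period 3 in $i$ and period 2 in $l$. We write a tiled pair $x=(k,f)$ as

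$$
k_{il}=\frac{\kappa_i+(-1)^l\chi_i}{2R},\qquad f_{il}=\varphi_i+(-1)^l\psi_i,\qquad i\in\mathbb Z_3 .
$$

It is *even* if $\chi=\psi=0$ and *odd* if $\kappa=\varphi=0$. Let $X$ be the space of tiled pairs with $\sum\kappa_i=\sum\varphi_i=0$.

The construction has two small parameters $d,c>0$ and a parameter $\mu\in[1,2]$. We set

$$
\alpha^{\rm E}=1,\qquad \gamma=4R^2,\qquad \beta=Rd,\qquad \alpha^{\rm TV}=\tau:=\frac{d^2}{2\mu},
$$

and take data of the form $(g_\delta)_{il}=g^e_i+(-1)^lg^o_i$ and $(k_\epsilon)_{il}=\kappa_{\epsilon,i}/(2R)$.

For tiled vectors we divide all functionals by $R$ and take norms and sums over one tile. Then

$$
\begin{aligned}
\tfrac12J={}&\|\kappa*\varphi-g^e\|^2+\|\chi*\psi-g^o\|^2+\|\kappa-\kappa_\epsilon\|^2+\|\chi\|^2+\|\varphi\|^2+\|\psi\|^2\\
&+\tfrac\tau2\,{\rm tv}(\varphi,\psi)+\tfrac d4\,{\rm tv}(\kappa,\chi),
\end{aligned}
$$

where

$$
{\rm tv}(\varphi,\psi)=\sum_{i}\sum_\pm\sqrt{\big(\varphi_{i+1}-\varphi_i\pm(\psi_{i+1}-\psi_i)\big)^2+4\psi_i^2}.
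$$

The minimizer will be the even pair $x^*$ given by

$$
\varphi^*=(2,\,2,\,2+d/\mu),\qquad \kappa^*=(\tfrac12,\tfrac16,\tfrac13)+\lambda(-1,-1,2),
$$

with $\lambda$ small. In each tile exactly two gradients vanish at $x^*$, namely $D_{00}f$ and $D_{01}f$. We call these pixels *singular*. After an immaterial sign change in the second component of $D_{00}$, the two gradients are $(\ell_+,v)$ and $(\ell_-,v)$, where

$$
\ell_\pm=a\pm b,\qquad a=\varphi_1-\varphi_0,\qquad b=\psi_1-\psi_0,\qquad v=2\psi_0 .
$$

Thus

$$
J=\Psi+\tau\sum_\pm\Big(\sqrt{\ell_\pm^2+v^2}-\ell_\pm\Big),\tag{1}
$$

where $\Psi$ is smooth near $x^*$ and invariant under $(\chi,\psi)\mapsto(-\chi,-\psi)$.

**Even data.** On even pairs near $x^*$, the TV terms of $\Psi/2$ equal $2\tau(\varphi_2-\varphi_0)+d(\kappa_0-\kappa_1)$. At $\lambda=0$, convolution with $\kappa^*$ multiplies the squared norm of every zero-sum vector by $1/12$, so it is invertible on such vectors for small $\lambda$. The equation

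$$
\Psi'(x^*)=0\quad\text{on }X\tag{2}
$$

therefore determines first a zero-sum residual $\kappa^**\varphi^*-g^e$, and then a zero-sum difference $\kappa^*-\kappa_\epsilon$. Both are $O(d)$. This defines $g^e$ and $\kappa_\epsilon$, and makes $x^*$ feasible.

**Odd data.** Put $\Gamma_n=1+d/|\kappa^*_{n+1}-\kappa^*_n|$. On odd pairs, the quadratic Taylor term of $\Psi/2$ at $x^*$ is

$$
\sum_n\Gamma_n\Big(\chi_n-\Gamma_n^{-1}\sum_ig^o_{i+n}\psi_i\Big)^2+\psi^TS\psi,\tag{3}
$$

where

$$
S={\rm diag}(1,1+d,1+d)-\Big(\sum_n g^o_{i+n}g^o_{i'+n}/\Gamma_n\Big)_{i,i'} .
$$

For $\lambda=0$ we have $\Gamma=(1+3d,1+6d,1+6d)$. If also $g^o=(\sqrt{(1+d)(1+6d)},0,0)$, then $S_{11}=S_{22}=S_{12}=S_{02}=0$.

At this point the Jacobian of these four entries with respect to $(g^o_0,\lambda,g^o_1,g^o_2)$ is block diagonal. The first block is invertible because $\Gamma_1$ and $\Gamma_2$ have opposite nonzero $\lambda$-derivatives. The second has determinant $(g^o_0)^2\big((\Gamma_0\Gamma_2)^{-1}-\Gamma_1^{-2}\big)\ne0$. For fixed $d$ and small $c\ge0$, the inverse function theorem gives $g^o$ and $\lambda$, smooth in $c$, such that

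$$
S_{22}=S_{12}=0,\qquad S_{02}=-c,\qquad S_{11}=-c^3.\tag{4}
$$

For small $d$ and $c$, all entries of $g_\delta$, $k_\epsilon$ and $x^*$ are positive.

### 2.2 Theoretical analysis

Let $H=\Psi''(x^*)$. Let $e$ be the odd pair with $\psi=(0,0,1)$ and $\chi_n=g^o_{n+2}/\Gamma_n$. By (3) and (4),

$$
\ell_\pm(e)=v(e)=0,\qquad H(e,\cdot)=-2c\,v.\tag{5}
$$

Let $e'$ be the odd pair with $\psi=(\frac12,\frac12,0)$ and $\chi=0$, so that $\ell_\pm(e')=0$ and $v(e')=1$.

Write $Ak=(k,Dk)$, $Af=(f,Df)$ and $Ax=(Ak,Af)$. We use the inner product $(\xi,\xi')=\langle A\xi,A\xi'\rangle$, with norm $|\cdot|$. Even and odd pairs are orthogonal for both this product and $H$. Define

$$
Y=\{\xi\in X:v(\xi)=0,\ (\xi,e)=0\},
$$

$$
P=\tfrac12\Psi'''(x^*)[e,e,\cdot],\qquad \tilde P=P-\frac{c^2}{\tau}a,\qquad Q=\tfrac1{24}\Psi''''(x^*)[e,e,e,e].
$$

Both $P$ and $\tilde P$ vanish on odd pairs. Throughout, $C$ and the constants implicit in $\asymp$ depend only on $d$ and $R$.

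**Proposition 1.** *Fix $d$ small enough. For every small enough $c>0$ there is $\mu\in[1,2]$ such that the following hold.*

(a) *There are $m\asymp c^3$ and an odd $u\in Y$ with $b(u)=1$, $M:=|u|^2\asymp1$ and $H(u,\cdot)=-m(u,\cdot)$ on $Y$. Moreover, $H(r,r)\ge|r|^2/C$ for all $r\in Y$ orthogonal to $u$.*

(b) *There is an even $t_1\in Y$ with $H(t_1,\cdot)=-\tilde P$ on $X$, $|t_1|\le C$ and $0<a_1:=a(t_1)\asymp1$.*

(c) *The number $Q_0=Q+\frac12\tilde P(t_1)$ satisfies $4Q_0=Mma_1^2/10$.*

*Proof.* First let $c=0$. For $\rho>0$,

$$
\sum_\pm\sqrt{(\rho\pm\sigma)^2+4\sigma^2}=2\rho+4\sigma^2/\rho+O(\sigma^6).
$$

We apply this with $\rho=\varphi_2-\varphi_0$. For even $t=(\kappa,\varphi)\in X$ we obtain, uniformly in $\mu$,

$$
\begin{aligned}
\tfrac14H(t,t)&=\|\kappa\|^2+\tfrac{13}{12}\|\varphi\|^2+O(d)|t|^2,\\
\tfrac12P(t)&=-\mu(\varphi_2-\varphi_0)+O(d)|t|,\\
\tfrac12Q&=1+O(d).
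\end{aligned}
$$

Hence $H$ is positive definite on the even part of $X$, and the $\varphi$-component of $t_1$ is $\frac{6\mu}{13}(-1,0,1)+O(d)$. It follows that

$$
a_1=\tfrac{6\mu}{13}+O(d),\qquad \tfrac12Q_0=1-\tfrac{6\mu^2}{13}+O(d).
$$

Fix $d$ so small that $a_1>0$ on $[1,2]$, $Q_0>0$ at $\mu=1$, and $Q_0<0$ at $\mu=2$. These properties persist for small $c$, which proves (b).

At $c=0$, (3) shows that $H$ is positive semidefinite on $Y$, with kernel spanned by one odd vector having $b\ne0$. For small $c$ the lowest eigenvalue $-m$ is therefore simple, its eigenvector varies continuously, and the other eigenvalues exceed $1/C$. On $Y$ we have $H(\xi,\xi)\ge-4c^3b(\xi)^2$. Equality holds for a bounded vector with $b=1$: make the squares in (3) vanish and add a suitable multiple of $e$. Thus $m\asymp c^3$, which proves (a).

Finally, for small $c$ the continuous function $\mu\mapsto4Q_0-Mma_1^2/10$ changes sign on $[1,2]$. This gives (c). ∎

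For $\sigma\in\mathbb R$ and $t\in Y$ we shall always write

$$
t_*=\sigma^2t_1,\qquad a_*=\sigma^2a_1,\qquad t=t_*+su+r,\qquad (r,u)=0.\tag{6}
$$

Then $a(t)=a_*+a(r)$ and $b(t)=s+b(r)$.

**Proposition 2.** *For small $c$, the point $x^*$ is a strict local minimizer of $J$ on $\Omega_k\times\Omega_f$.*

*Proof.* Let $\perp$ denote the component orthogonal to the tiled vectors. On the full grid, the Fourier transform gives

$$
F(x)=F(x-x_\perp)+\|k_\perp*f_\perp\|^2+\gamma\|k_\perp\|^2+\|f_\perp\|^2.\tag{7}
$$

The tiled part $x-x_\perp$ is an average of shifts of $x$. Passing to it preserves feasibility and does not increase the total variation. So it suffices to consider tiled pairs.

Suppose that $J(x)\le J(x^*)$ along a sequence $x=x^*+\sigma e+t+ve'$, with $t\in Y$ and $0<\rho:=\sigma^2+|t|+|v|\to0$. By (2) and (5),

$$
\Psi(x)-\Psi(x^*)=-2c\sigma v+\tfrac12H(t+ve',t+ve')+\sigma^2P(t)+Q\sigma^4+o(\rho^2).
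$$

The sum in (1) is at least $v^2/(C\rho)$, and at least $\max(-\ell_+,-\ell_-)$. Hence $v=O(\rho^{3/2})$ and $\ell_\pm\ge-O(\rho^2)$.

Let $(\sigma,t)$ now denote a subsequential limit of $(\sigma/\sqrt\rho,\,t/\rho)$. Then $\sigma^2+|t|=1$ and $|b(t)|\le a(t)$. For any $\eta\in\mathbb R$, insert into (1) the inequalities

$$
\tau\sqrt{\ell_\pm^2+v^2}\ge y_\pm v+\sqrt{\tau^2-y_\pm^2}\,\ell_\pm,\qquad y_\pm=\sqrt\rho\,(c\sigma\pm\eta).
$$

Dividing by $\rho^2$ and passing to the limit gives

$$
0\ge\tfrac12H(r,r)-\tfrac12Mms^2+Q_0\sigma^4-\frac{a(t)\eta^2+2c\sigma b(t)\eta}{\tau}.
$$

If $|r|\ge ca_*$, then $|s|\le a_*+C|r|\le C|r|/c$, so $ms^2\le Cc|r|^2$. Taking $\eta=0$ forces $r=0$ and $\sigma=s=0$, a contradiction.

Otherwise $\sigma\ne0$ and $0<a(t)\le2a_*$. For $\eta=-c\sigma b(t)/a(t)$ the last term contributes at least $c^2b(t)^2/C$. Since $s^2\le2b(t)^2+C|r|^2$ and $m\asymp c^3$, the right-hand side is positive, again a contradiction. ∎

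## 3. Minimization algorithm

### 3.1 Formulation

Let $z=(z_k,z_f)=(\tilde k,\hat k,\tilde f,\hat f)$. Define

$$
G(z)=\beta\sum\|\hat k_{il}\|+\tau\sum\|\hat f_{il}\|
$$

if $(\tilde k,\tilde f)\in\Omega_k\times\Omega_f$, and $G(z)=+\infty$ otherwise. The augmented Lagrangian is

$$
\mathcal L=F(k,f)+G(z)+\langle\Lambda,A(k,f)-z\rangle+\frac\omega2\|A(k,f)-z\|^2 .
$$

**Algorithm (CSeB-A [1]).** Repeat the following steps.

1. Minimize $\mathcal L$ over $(z_f,k)$.
2. Minimize $\mathcal L$ over $(z_k,f)$.
3. Replace $\Lambda$ by $\Lambda+\omega(A(k,f)-z)$.

The subproblems are strongly convex. Thus the iteration is a continuous map, and by symmetry it preserves tiled vectors. The set $Z^*$ of stationary points consists of all $\mathbf p=(k,f,z,\Lambda)$ with

$$
A(k,f)=z,\qquad \Lambda\in\partial G(z),\qquad \nabla F(k,f)+A^T\Lambda=0 .
$$

Every stationary point is a fixed point.

We first put the two blocks in a common form. Let $h=1/\omega$. Let $k^j,f^j,z_k^j,\Lambda^j$ be the values after $j$ iterations, but let $z_f^j$ be the value computed in iteration $j+1$. Define

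$$
y^j=\big(\Lambda_k^j,\ \Lambda_f^j+\omega(Af^j-z_f^j)\big),\qquad w^j=z^j+hy^j,\qquad x^{j+1}=(k^{j+1},\,2f^{j+1}-f^j),
$$

$$
q^{j+1}=\big(\nabla_kF(k^{j+1},f^j),\ 2\nabla_fF(k^{j+1},f^{j+1})-\nabla_fF(k^j,f^j)\big).
$$

Let $\Delta$ denote the change from index $j$ to $j+1$. For $j\ge1$ the optimality conditions give $y^j\in\partial G(z^j)$ and

$$
h\Delta y=Ax^{j+1}-z^{j+1},\tag{8}
$$

$$
A^T\Delta z=-h\,(q^{j+1}+A^Ty^{j+1}),\tag{9}
$$

$$
A^Tw_f^j=A^TAf^j-h\nabla_fF(k^j,f^j).\tag{10}
$$

For the $f$-block of (9), use $y_f^{j+1}+\omega\Delta z_f=2\Lambda_f^{j+1}-\Lambda_f^j$ and $A^T\Lambda_f^j=-\nabla_fF(k^j,f^j)$.

Since $z^j={\rm prox}_{hG}(w^j)$, the *state* $(k^j,f^j,w^j)$ determines the next state. From (8) and (9),

$$
w^{j+1}=Ax^{j+1}+hy^j=T(w^j)-hA(A^TA)^{-1}q^{j+1}.\tag{11}
$$

Here $T(w)=w-z+\Pi(2z-w)$, where $z={\rm prox}_{hG}(w)$ and $\Pi$ is the orthogonal projector onto the range of $A$. This is a Douglas–Rachford operator, so it is firmly nonexpansive [9]:

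$$
\|Tw-Tw'\|^2+\|(w-Tw)-(w'-Tw')\|^2\le\|w-w'\|^2 .
$$

### 3.2 Theoretical analysis

We fix $c$ small enough for finitely many inequalities below, which involve only the constants $C$. This fixes the problem. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and are uniform in $j$. Until Lemma 6, all vectors are tiled.

**Coordinates.** Write $(z'_\pm,z''_\pm)$ and $(y'_\pm,y''_\pm)$ for the components of $z$ and $y$ at the singular pixels. By (2) there is $y^*\in\partial G(Ax^*)$ with $\nabla F(x^*)+A^Ty^*=0$ and with singular components $(\tau,0)$.

Given a state, define $\sigma\in\mathbb R$ and $t\in Y$ by requiring $A(h\sigma e+h^2t)$ to be the orthogonal projection of $z-Ax^*$ onto $A(\mathbb Re\oplus Y)$. Define $\pi_\pm$, $\eta$ and $\nu_\pm\ge0$ by

$$
y''_\pm=h\pi_\pm,\qquad \eta=\tfrac12(\pi_+-\pi_-),\qquad y'_\pm=\sqrt{\tau^2-h^2\pi_\pm^2}-h^2\nu_\pm .
$$

We use (6) and set $\varrho=a_*/(\tau m)$. Let $\mathcal T$ be the compact set of states satisfying

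$$
|\sigma|\le1,\qquad\|(k,f)-x^*-h\sigma e\|\le h^2,\qquad\|w-A(x^*+h\sigma e)-hy^*\|\le h^2.\tag{12}
$$

**Starting point.** Choose $\sigma>0$ with $\varrho=3/4$. Put $t=t_*+0.9\,a_*u$ and $x^0=x^*+h\sigma e+h^2t$.

At the singular pixels, let $y^0$ have $\pi_\pm=c\sigma$ and $\nu_\pm=0$, and let $z^0$ be parallel to $y^0$ with $z'_\pm=h^2\ell_\pm(t)>0$. Let $z^0=Ax^0$ in all other components. Complete $y^0$ to an element of $\partial G(z^0)$, choosing the multiples of $\mathbf 1$ in its constraint components so that $\nabla F(x^0)+A^Ty^0\in X$. By (5),

$$
z^0=Ax^0+O(h^3),\qquad \nabla F(x^0)+A^Ty^0=O(h^2).
$$

Start CSeB-A from $\mathbf p^0=(x^0,z^0,y^0)$. Proximal maps are nonexpansive, and the $k$- and $f$-subproblems are $\omega$-strongly convex. Hence states 1 and 2 both equal $(x^0,z^0+hy^0)+O(h^3)$.

Call a finite or infinite sequence of tiled states *admissible* if its first member is within $h^{10}$ of this state 1, and each later member is within $h^{10}$ of the image of its predecessor. For bounded admissible sequences, (8)–(11) hold up to $O(h^9)$. These errors are absorbed by the remainders below, and we omit them.

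**Lemma 3.** *Suppose that states $1,\dots,n$ of an admissible sequence lie in $\mathcal T$. Then, for $j\le n$,*

$$
\Delta\sigma=O(h^2),\qquad \Delta k,\ \Delta f,\ \Delta z,\ h\Delta y=o(h^2).
$$

*In particular, $\Delta t$ and $\Delta\eta$ are $o(1)$. The estimates are uniform in $n$.*

*Proof.* Put $\bar x=x^*+h\sigma^je$. The singular gradients vanish at $\bar x$, so $\partial G(A\bar x)$ contains a point $y^*+O(h)$. By (12), it follows that $z^j=A\bar x+O(h^2)$ and that $y^j,\Lambda^j=y^*+O(h)$.

The $k$- and $f$-subproblems therefore have gradients $O(h)$ at the components of $\bar x$. Strong convexity and (11) show that the state changes by $O(h^2)$, and so does $q$. Moreover, (5) gives

$$
\langle e,q^{j+1}+A^Ty^{j+1}\rangle=\Psi'(\bar x)e+O(h^2)=O(h^2).
$$

Thus $\Delta\sigma=O(h^2)$ by (9).

Put $W^j=w^j/h^2$ and $d_j=W^{j+1}-W^j$. Firm nonexpansiveness and (11) give

$$
\|d_{j+1}\|^2+\|d_{j+1}-d_j\|^2\le\|d_j\|^2+O(h),\qquad j<n.\tag{13}
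$$

Let $L=\lfloor h^{-1/2}\rfloor$. For $j\le L$, (13) and $d_1=O(h)$ imply $d_j=o(1)$.

For $j>L$, consider the window of $L$ indices ending at $j$. On it $W$ varies by $O(1)$, by (12) and the bound on $\Delta\sigma$. Also $\sum\|d_{i+1}-d_i\|^2=O(1)$, by (13). Summation by parts yields

$$
\sum\|d_i\|^2=O(1)+O\Big(\sum\|d_{i+1}-d_i\|\Big)=O(\sqrt L).
$$

Some index in the window thus has $\|d_i\|^2=O(L^{-1/2})$, and (13) gives $\|d_j\|^2=O(L^{-1/2}+Lh)$.

We have shown that $\Delta w=o(h^2)$. The norms of $\Delta z$ and $h\Delta y$ are at most $\|\Delta w\|$. The bound on $\Delta f$ follows from (10). The bound on $\Delta k$ follows from (8) for $j\ge2$, and from the choice of starting point for $j=1$. ∎

In the following difference equations, quantities without an index are evaluated at $j+1$.

**Lemma 4.** *Under the hypothesis of Lemma 3, the following hold for $j\le n$.*

(a) *We have $\ell_\pm(t)\ge-o(1)$, and $\ell_\pm(t)=o(1)$ whenever $\nu_\pm>0$.*

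(b) *For bounded $\xi\in Y$,*

$$
(\xi,\Delta t)=-h\Big[H(t-t_*,\xi)-\frac{\eta^2a(\xi)+2c\sigma\eta\,b(\xi)}\tau-\sum_\pm\nu_\pm\ell_\pm(\xi)+o(1)\Big],\tag{14}
$$

$$
\Delta\eta=-h\Big[\frac{a(t)\eta+c\sigma b(t)}\tau+o(1)\Big].\tag{15}
$$

(c) *There is a sequence $\hat\sigma=\sigma+O(h)$ such that*

$$
|e|^2\Delta\hat\sigma=-h^3\Big[2\sigma\tilde P(t)+4Q\sigma^3-\frac{2c\,b(t)\eta}\tau+o(1)\Big].\tag{16}
$$

(d) *At index $j+1$, both norms in (12) are at most $Ch^2(|\sigma|+|t|+|\eta|+o(1))$.*

*Proof.* The singular components of $z$ are nonnegative multiples of those of $y$, and they vanish if $\nu_\pm>0$. Hence $z'_\pm\ge0$ and $z''_\pm=z'_\pm y''_\pm/y'_\pm=O(h^3)$.

By (8) and Lemma 3, $Ax=z+o(h^2)$. So $x-x^*$ lies within $o(h^2)$ of $X\cap\ker v=\mathbb Re\oplus Y$. Therefore

$$
\begin{gathered}
x=x^*+h\sigma e+h^2t+o(h^2),\\
z'_\pm=h^2\ell_\pm(t)+o(h^2),\qquad z''_\pm=\frac{h^3}{\tau}\ell_\pm(t)\pi_\pm+o(h^3).
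\end{gathered}\tag{17}
$$

This proves (a).

The constraint components of $y$ are multiples of $\mathbf 1$. Testing (9) with $\xi\in X$ thus gives

$$
\langle A\xi,\Delta z\rangle=-h\Big[\Psi'(x)\xi+\mathcal E(\xi)+h(\pi_++\pi_-)v(\xi)+\sum_\pm(y'_\pm-\tau)\ell_\pm(\xi)\Big].\tag{18}
$$

The error $\mathcal E$ arises from replacing $q$ by $\nabla F(x)$, and $z$ by $Ax$ at the nonsingular pixels. It is a sum of differences of smooth functions. Their arguments lie within $O(h)$ of fixed points and differ by fixed linear combinations of $\Delta k$, $\Delta f$ and $h\Delta y$. Consequently

$$
\mathcal E=\mathcal E_0(\Delta k,\Delta f,h\Delta y)+o(h^3)=o(h^2),\tag{19}
$$

where $\mathcal E_0$ is a linear map independent of $j$ and $h$.

Taylor's formula, (5) and (17) give, on $X$,

$$
\Psi'(x)=-2ch\sigma v+h^2\big(H(t,\cdot)+\sigma^2P\big)+o(h^2).
$$

Taking $\xi=e'$ in (18) shows that $\pi_\pm=c\sigma\pm\eta+o(1)$. Taking $\xi\in Y$ and using

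$$
y'_\pm-\tau=-h^2\big(\pi_\pm^2/(2\tau)+\nu_\pm\big)+O(h^4)
$$

gives (14).

By (8), $h^2\Delta\pi_\pm=v(x)-z''_\pm$. The half-difference of these equations is (15), and their average is

$$
v(x)=\tfrac12h^2\Delta(\pi_++\pi_-)+\frac{h^3}\tau\big(c\sigma a(t)+b(t)\eta\big)+o(h^3).\tag{20}
$$

In the direction $e$ we expand one order further. Since $P(e)=0$,

$$
\Psi'(x)e=-2c\,v(x)+h^3\big(2\sigma P(t)+4Q\sigma^3\big)+o(h^3).
$$

Insert this, (19) and (20) into (18) with $\xi=e$. The result is (16) for

$$
\hat\sigma=\sigma+|e|^{-2}\Big[\mathcal E_0\big((k,f)-x^*,h(y-y^*)\big)(e)-ch^2(\pi_++\pi_-)\Big].
$$

For (d), in view of (17) and Lemma 3, it suffices to show $\|y-y^*\|\le Ch(|\sigma|+|\eta|+o(1))$. This is clear for the nonsingular pixels and for $y''_\pm$. Taking $\xi=t_1$ in (18) gives $\sum_\pm(y'_\pm-\tau)=o(h)$, and both summands are nonpositive. Finally, (9) gives

$$
A^T(y-y^*)=\nabla F(x^*)-q+o(h).
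$$

This bounds the constraint components, because $A$ contains identity blocks. ∎

We now show that these equations have a trapping region. Put

$$
\zeta=\sqrt{2/M}\,\eta,\qquad \theta=\sqrt{2/M}\,\frac{c\sigma}\tau,\qquad N=2a_*(\nu_++\nu_-),
$$

$$
E=s^2+\zeta^2+(1+\varrho)\frac m\theta s\zeta,\qquad V=\min_{|\bar s|\le(1-m)a_*}|t-t_*-\bar su|^2 .
$$

**Proposition 5.** *For small $h$, every state of an admissible sequence lies in $\mathcal T$ and satisfies*

$$
\sigma>0,\qquad0.4\le\varrho\le0.999,\qquad V\le c^2a_*^2,\qquad|\zeta|\le4a_*,\qquad E\ge a_*^2/2.\tag{21}
$$

*Proof.* State 1 lies in $\mathcal T$ because $c$ is small. Up to $o(1)$, it has $\varrho=3/4$, $V=\zeta=0$ and $s=0.9a_*$.

Suppose the claim holds through index $n$. By Lemma 3, (21) holds at $n+1$ up to $o(1)$. At all these indices,

$$
\sigma\asymp c^{3/2},\qquad a_*\asymp m\asymp c^3,\qquad\theta\asymp c^{5/2},\qquad|r|\le Cca_* .
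$$

Let $\iota$ denote any quantity with $|\iota|\le C\sqrt c$. By Lemma 4(a), $|s|\le(1+\iota)a_*$, and $\nu_\pm>0$ implies $s=\mp(1+\iota)a_*$. In particular $E\le20a_*^2$.

Equation (14) with $\xi=u$ and equation (15) become

$$
\begin{aligned}
\Delta s&=h\big[ms+\theta\zeta+(\nu_+-\nu_-)/M+\iota ma_*\big],\\
\Delta\zeta&=-h\big[\varrho m\zeta+\theta s+\iota ma_*\big].
\end{aligned}\tag{22}
$$

The increment of a quadratic form equals its derivative at the midpoint applied to the step. The coefficients of $E$ change by $O(h^2)$. Hence

$$
\Delta E=h\big[(1-\varrho)mE-(1+\iota)N/M+\iota ma_*^2\big].\tag{23}
$$

We improve each bound in (21). In Steps 1–3 we use that the quantity considered changes by $o(1)$ per step, while $a_*$ changes by $O(h^2)$.

*Step 1: the bound on $V$.* Let $\bar t=t_*+\bar su$ be the nearest point in the definition of $V^j$, and put $\xi=\frac12(t^j+t^{j+1})-\bar t$. Then

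$$
\Delta V\le2(\xi,\Delta t)+O(h^2).
$$

Since $\ell_\pm(\bar t)\ge ma_*-o(1)$, Lemma 4(a) gives $\nu_\pm\ell_\pm(\xi)\le0$. Moreover, $\xi=r+s'u+o(1)$ and $V=|r|^2+Ms'^2$, where

$$
|s'|=\max\{|s|-(1-m)a_*,\,0\}\le ma_*+C|r|+o(1).
$$

Thus (14) and Proposition 1(a) imply

$$
\Delta V\le h\big[-V/C+C\theta a_*\sqrt V+Cm^2a_*^2\big].
$$

The bracket is negative, uniformly in $h$, when $V\ge c^2a_*^2/2$. Hence $V\le c^2a_*^2/2+o(1)$ through index $n+1$.

*Step 2: the bound on $\zeta$.* Let $U=\zeta+\max(-s,0)$ and suppose $U^{j+1}\ge3a_*$. Then $\zeta\ge1.9a_*$. If $s\ge0$, (22) gives

$$
\Delta U\le\Delta\zeta\le-hma_*(0.76+\iota).
$$

If $s<0$, then $\nu_-=0$, and

$$
\Delta U\le\Delta\zeta-\Delta s\le-h\theta a_*(0.9+\iota).
$$

So $U\le3a_*+o(1)$. The same argument applies to $-\zeta+\max(s,0)$, and therefore $|\zeta|\le3a_*+o(1)$.

*Step 3: the bound on $E$.* If $E\le0.6a_*^2$, then $|s|\le0.8a_*$, so $N=0$. By (23), $\Delta E\ge hma_*^2(0.0005+\iota)>0$. Hence $E\ge0.6a_*^2-o(1)$.

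*Step 4: the bounds on $\varrho$.* By Proposition 1(b), $\sigma$ times the bracket in (16) equals

$$
-2H(t-t_*,t_*)+4Q_0\sigma^4-2c\sigma b(t)\eta/\tau+o(1).
$$

Equation (14) with $\xi=t_*$, and equation (15) multiplied by $\eta$, give

$$
\begin{aligned}
H(t-t_*,t_*)&=-h^{-1}\Delta(t_*,t)+a_*\eta^2/\tau+N/2+o(1),\\
2c\sigma b(t)\eta/\tau&=-h^{-1}\Delta(\eta^2)-2a(t)\eta^2/\tau+o(1).
\end{aligned}
$$

The terms in $\eta^2/\tau$ combine to $2a(r)\eta^2/\tau=\iota ma_*^2$. By Proposition 1(c), $4Q_0\sigma^4=Mma_*^2/10$. For $\vartheta\in\{\frac12,2\}$ set

$$
\sigma_\vartheta=\hat\sigma+\frac{h^2}{\sigma|e|^2}\big[2(t_*,t)+\eta^2+\vartheta ME\big]=\sigma+O(h).
$$

Using (23) and $\Delta\sigma=O(h^2)$, we obtain

$$
\frac{\sigma|e|^2}{h^3}\Delta\sigma_\vartheta=\big(1-\vartheta(1+\iota)\big)N+Mm\Big[\vartheta(1-\varrho)E-\frac{a_*^2}{10}+\iota a_*^2\Big].
$$

If $\varrho\le1/2$, this is positive for $\vartheta=1/2$, because $1/8>1/10$. If $\varrho\ge0.998$, it is negative for $\vartheta=2$, because $2\cdot0.002\cdot20<1/10$. Summing over any excursion into either range gives

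$$
1/2-o(1)\le\varrho\le0.998+o(1).
$$

Thus (21) holds at $n+1$. Since $|\sigma|+|t|+|\eta|\le Cc^{3/2}$, Lemma 4(d) puts state $n+1$ in $\mathcal T$. ∎

It remains to control iterates that are not tiled. The next lemma uses norms on the full grid.

**Lemma 6.** *For any CSeB-A sequence put $B_j=\|k_\perp^j\|^2+\|f_\perp^j\|^2$. If $j\ge1$ and $B_j+B_{j+1}\le1/C$, then*

$$
\Delta\big(\|w_\perp\|^2+4h\|f_\perp\|^2+2hB\big)\le0 .
$$

*Proof.* Let $\mathsf S$ be a shift by whole tiles. Since $G$ is convex and invariant under $\mathsf S$, we have $\langle y-\mathsf Sy,z-\mathsf Sz\rangle\ge0$. Averaging over $\mathsf S$ gives $\langle y_\perp,z_\perp\rangle\ge0$.

The linear relations (8) and (9) also hold for the $\perp$ components. They imply

$$
\Delta\|w_\perp\|^2+\|\Delta w_\perp\|^2=-2h\langle x_\perp^{j+1},q_\perp^{j+1}\rangle-2h\langle y_\perp^j,z_\perp^j\rangle .
$$

By (7) and $\gamma\ge1$,

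$$
\langle x_\perp^{j+1},q_\perp^{j+1}\rangle\ge2\|x_\perp^{j+1}\|^2-C(B_j+B_{j+1})^2.
$$

Finally, $\|x_\perp^{j+1}\|^2\ge B_{j+1}+\Delta\|f_\perp\|^2$, because $\|2f'-f\|^2\ge2\|f'\|^2-\|f\|^2$ for all $f,f'$. Combining these relations proves the claim. ∎

We can now prove the main result. Let $\mathbf p^j$ denote the full iterate after $j$ iterations of CSeB-A.

**Theorem 7.** *Let $3\mid n_1$ and $2\mid n_2$. There are positive weights $\alpha^{\rm E},\alpha^{\rm TV},\beta,\gamma$, entrywise positive data $g_\delta$ and $k_\epsilon\in\Omega_k$, a strict local minimizer $x^*$ of $J$ on $\Omega_k\times\Omega_f$, and constants $K,\omega_0>0$ with the following property. For every $\omega\ge\omega_0$ there is a nonempty open set of starting points from which the iterates of CSeB-A satisfy:*

(a) *$(\mathbf p^j)$ is bounded, and $\|(k^j,f^j)-x^*\|\le K/\omega$ for all $j\ge1$;*

(b) *${\rm dist}(\mathbf p^j,Z^*)\ge1/(K\omega^3)$ for all $j\ge1$;*

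(c) *the set of cluster points of $(f^j)$ has diameter at least $1/(K\omega^2)$.*

*Proof.* Take the problem of Section 2, fix a small $h$, and start sufficiently close to $\mathbf p^0$.

We claim that the tiled parts of the states form an admissible sequence, and that the $\perp$ parts remain as small as we wish. If this holds through index $j$, Proposition 5 puts the tiled part of state $j$ in $\mathcal T$. The iteration is uniformly continuous near $\mathcal T$ and preserves tiled states. So the next tiled part is within $h^{10}$ of the image of the current one, and $B_j+B_{j+1}\le1/C$. Lemma 6 then keeps the quantity appearing there below its initial value. This proves the claim, and (a) follows from (12).

Now apply (22) to the tiled parts. If $|s|\ge a_*/10$, then $|\Delta\zeta|\ge h\theta a_*/20$. Otherwise $N=0$ and, by (21), $|\zeta|\ge a_*/2$, so that $|\Delta s|\ge h\theta a_*/4$. Both $h^2s$ and $h^2\zeta$ are Lipschitz functions of $w$, uniformly in $h$. Hence $\|\Delta w\|\ge h^3/K'$ at every step, with $K'$ independent of $h$.

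The vector $w^j=(z_k^j+h\Lambda_k^j,\ Af^j+h\Lambda_f^j)$ is a linear function of $\mathbf p^j$. In the variables $(k,f,z,h\Lambda)$, the iteration is Lipschitz on bounded sets, uniformly in $h$. Since it fixes every point of $Z^*$, the lower bound on $\|\Delta w\|$ implies (b).

For (c), note that $N>0$ infinitely often, since otherwise (23) would make $E$ unbounded. At those indices $|s|\ge0.35\,\tau m$. On the other hand, $|s|\le a_*/10\le0.1\,\tau m$ infinitely often. Otherwise $s$, which moves by $o(1)$ per step, would eventually have constant sign, and (22) would make $\zeta$ unbounded. By (17) and Lemma 3, the value of $b$ on the tiled part of $f^j$ is $h^2(s+\iota m)$. This proves (c). ∎

## 4. Constraints and other variants

**Split constraints.** The implementation in [1] uses separate auxiliary variables for nonnegativity and for flux. This adds an identity block to $A$. Near $x^*$ the nonnegativity component of $y$ is zero, so the proofs and Theorem 7 are unchanged.

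**No constraints.** The failure also occurs when $\Omega_k$ and $\Omega_f$ are the whole space, which is the setting of the convergence analysis of SeB-A. Take $\varphi^*=(0,0,d/\mu)$ and let $X$ consist of all tiled pairs. Equation (2) again determines the even data, with $O(d)$ residuals. The even part of $H/4$ becomes

$$
\|\kappa\|^2+\|\varphi\|^2+\|\kappa^**\varphi\|^2+O(d)|t|^2,
$$

so the expansions of $t_1$ and $Q_0$ remain valid. The rest of the proof applies, with the constraint components of $y$ equal to zero. Only the positivity of $g_\delta$ and the normalization of $k_\epsilon$ are lost.

**Perturbed data.** On the $3\times2$ grid every vector is tiled. For fixed $\omega\ge\omega_0$, sufficiently small perturbations of the data therefore produce admissible sequences. Thus each such penalty fails on an open set of data.

## 5. Conclusions and future work

We have constructed a single deblurring problem on which no large penalty makes CSeB-A converge from all starting points. The failing iterates are bounded and stay near a strict local minimizer. Hence bounded iterates and a large penalty, the hypotheses used for SeB-A, do not imply even subsequential convergence of CSeB-A to a stationary primal-dual point.

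The example has limits. Its data are tuned to make the minimizer degenerate, its open set of starting points depends on $\omega$, and the oscillation shrinks as $\omega$ grows. We have not determined whether one starting point can fail for all large penalties, or whether the exponents in Theorem 7(b) and (c) describe the worst case.
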